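# The Covert Degrees of Freedom Region of the $K$-User Gaussian Interference Channel

Claude

*Autonomous unpublished manuscript*

*Abstract*— This paper asks whether interference can conceal the existence of a transmission, in addition to its content. In a $K$-user complex Gaussian interference channel with constant gains, $M$ overt users always transmit and the others must remain undetectable. The overt users follow the prescribed code but do not know who else is active, and no keys are shared. For almost all channel gains, the exact degrees of freedom (DoF) region is obtained in two scenarios. When the detectors are the unintended receivers, the usual constraints $\eta_i+\eta_j\le1$ are supplemented by $\eta_i+(M+1)\eta_k\le M$ for overt $i$ and covert $k$. In the second scenario, the detector is an external $N$-antenna warden whose static channel is unknown and has a positive density, and detectability is averaged over that channel. The only additional constraint is then that each covert user has at most $1-N/M$ DoF if $M\ge N^2$, and zero DoF otherwise. In particular, when $M\ge\max\{N^2,2\}$, any number of users can be hidden while every user keeps $\frac12$ DoF.

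## I. INTRODUCTION

Interference is by now well understood as a resource for secrecy. Koyluoglu, El Gamal, Lai and Poor [1] used interference alignment [2] to obtain positive secure DoF in the $K$-user Gaussian interference channel. They treated both unintended receivers and an external eavesdropper whose channel state information (CSI) is unavailable. Using real alignment [3] and cooperative jamming, the sum secure DoF was later shown to be $\frac{K(K-1)}{2K-1}$ with eavesdropper CSI [4] and $\frac{K-1}{2}$ without it [5]. A single link with $M$ helpers has $\frac M{M+1}$ secure DoF in both cases [5], [6].

These results protect the content of a message. Concealing the fact that it was sent is much harder. Over a Gaussian channel, only $O(\sqrt n)$ bits can be sent undetectably in $n$ channel uses [7], and the same law governs interference channels in which all users are covert [8]. The work closest to ours is that of Sobers *et al.* [9], who obtained a positive covert rate with an uninformed jammer of random power. Distributed and multi-antenna jammers were considered in [10] and [11]. In [9], however, the jamming also acts as noise at the intended receiver, so the rate stays bounded as the power grows. We know of no earlier result that gives positive covert DoF when the cover comes from uninformed single-antenna nodes that interfere at the covert receiver and share no key with it.

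Here, the cover is the traffic of $M$ overt users of the same interference channel. For almost all gains, we determine the covert DoF region in the analogues of both scenarios of [1]. Against the unintended receivers, two overt users allow every user to have $\frac12$ DoF, and one covert user can reach $\frac{M}{M+1}$. Against an $N$-antenna warden with a random, static and unknown channel, the largest covert DoF is $1-N/M$ for $M\ge N^2$ and zero for $M<N^2$. The overt messages are uniform and are not given to the warden, but no secrecy is required for them.

Our code has to look like an aligned lattice to the receivers and like Gaussian noise to the warden. It combines the monomial alignment of [3] and the random power of [9] with lattice Gaussian distributions and their smoothing property [12]–[14]. The main step is to show that a signal sparse enough to be decoded at every receiver is smooth at nearly every warden. The converse builds on the helper bound of [6] and on sumset inequalities for entropy [15], [16]. The count $N^2$ is the dimension of the space of covariance matrices, as in second-order array processing [17]. Complete proofs are given in the Appendix.

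## II. SYSTEM MODEL

*A. K-User Gaussian Interference Channel with Untrusted Receivers*

Over $n$ channel uses, receiver $i\in\{1,\dots,K\}$ observes

$$Y_i=\sum_{j=1}^K h_{ij}X_j+Z_i\in\mathbb C^n,\tag{1}$$

where the noise entries are i.i.d. $\mathcal{CN}(0,1)$. The matrix $\mathbf H=(h_{ij})$ is constant and known to all nodes. The users in $\mathcal O=\{1,\dots,M\}$ are *overt* and those in $\mathcal C=\{M+1,\dots,K\}$ are *covert*, where $1\le M<K$. Logarithms are natural, $^*$ denotes the conjugate transpose, and $\mathrm{TV}$ denotes the total variation distance between distributions.

A code, which is public, consists of the following.

1) Independent messages $W_j$, uniform on finite sets $\mathcal W_j$.

2) Encoders that map $W_j$ and independent private randomness to $X_j$, with $\|X_j\|^2\le nP$.

3) Decoders that map $Y_i$ to an estimate of $W_i$.

An arbitrary set $\mathcal A\subseteq\mathcal C$ of covert users is active, and the other covert users send $0$. The encoders and decoders do not depend on $\mathcal A$. We write $Y_i^{\mathcal A}$ for the resulting output. The code is *$\epsilon$-reliable* if, for every $\mathcal A$, each user in $\mathcal O\cup\mathcal A$ has error probability at most $\epsilon$. It is *$\epsilon$-covert* if

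$$\mathrm{TV}\big(Y_i^{\mathcal A\cup\{k\}},Y_i^{\mathcal A}\big)\le\epsilon\quad\text{for all }k\in\mathcal C,\ i\ne k,\ \mathcal A\subseteq\mathcal C.\tag{2}$$

A nonnegative tuple $(\eta_1,\dots,\eta_K)$ is *achievable* if, for every $\epsilon>0$, all sufficiently large $P$, and then all sufficiently large $n$, there is an $\epsilon$-reliable and $\epsilon$-covert code with

$$\log|\mathcal W_i|\ge n(\eta_i-\epsilon)\log P\quad\text{for all }i.$$

The *covert DoF region* is the set of achievable tuples. It is closed, and it is convex because concatenating two codes at most adds their error probabilities and their distances.

*B. K-User Gaussian Interference Channel with an External Warden*

In this model, the detector is a warden with $N$ antennas who observes

$$Y_e=\sum_{j=1}^K g_j\otimes X_j+Z_e\in\mathbb C^N\otimes\mathbb C^n,$$

again in unit white noise. The matrix $\mathbf G=[g_1\cdots g_K]\in\mathbb C^{N\times K}$ is drawn once, independently of everything else, from an almost everywhere positive density. Rayleigh fading is an example. The warden knows $\mathbf G$, $\mathbf H$ and the code, whereas the code cannot depend on $\mathbf G$. Requirement (2) is replaced by

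$$\mathbb E_{\mathbf G}\,\mathrm{TV}\big(Y_e^{\mathcal A},Y_e^{\emptyset}\big)\le\epsilon\quad\text{for all }\mathcal A\subseteq\mathcal C,\tag{3}$$

where the distance is computed for fixed $\mathbf G$. Thus the false alarm and miss probabilities of any test sum to at least $1-\epsilon$. Some exceptional values of $\mathbf G$ must be tolerated, since a warden with the channel of receiver $k$ can decode $W_k$. The other definitions are unchanged.

## III. THE $K$-USER GAUSSIAN INTERFERENCE CHANNEL WITH UNTRUSTED RECEIVERS

Consider first $K=3$ and $M=2$. Each user sends many streams, and each stream is a point of a high-dimensional lattice drawn with Gaussian weights. Alignment places every stream of user 3 on top of a stream of user 2 at receiver 1, and on top of a stream of user 1 at receiver 2.

The sum of two such streams is again nearly a lattice Gaussian, whose variance is the sum of the two variances. If the overt variances are chosen privately at random and the covert variance is much smaller, this change cannot be noticed. A logarithmic ratio between the variances suffices, so no DoF is lost.

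With more overt users, a covert user can exceed $\frac12$ DoF. The overt signals remain aligned at its own receiver, but at the other receivers they are placed side by side to cover a larger signal. An overt user can add further cover by jamming its own receiver, at the expense of its message. These options exhaust the region.

*Theorem 1:* For almost every $\mathbf H$, the covert DoF region with untrusted receivers is the set of nonnegative tuples satisfying

$$\eta_i+\eta_j\le1\quad(i\ne j),\tag{4}$$

$$\eta_i+(M+1)\eta_k\le M\quad(i\in\mathcal O,\ k\in\mathcal C).\tag{5}$$

*Proof:* See Sections VI.C and VI.E. ∎

For $M\ge2$, the sum DoF is therefore $K/2$, as in the channel with no security requirement.

## IV. THE $K$-USER GAUSSIAN INTERFERENCE CHANNEL WITH AN EXTERNAL WARDEN

As in [1], a single-antenna adversary with known gains can be treated as one more receiver.

*Corollary 2:* Let $N=1$, let $\mathbf G$ be fixed and known to all nodes, and impose (3) for that $\mathbf G$. For almost every $(\mathbf H,\mathbf G)$, the covert DoF region is given by (4) and $\eta_k\le\frac M{M+1}$ for $k\in\mathcal C$.

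*Proof:* See Sections VI.C and VI.E. ∎

Without CSI, nothing can be aligned at the warden, and two conditions take the place of alignment. First, the overt signals must fill the $N$ dimensions that the warden observes. Each of them can occupy only $1-\eta_k$ dimensions if receiver $k$ is to decode, which suggests $M(1-\eta_k)\ge N$.

Second, the warden can estimate its covariance matrix. The term $g_kg_k^*$ added by user $k$ can be mistaken for a change in the overt powers only if it is a real combination of the matrices $g_jg_j^*$, $j\in\mathcal O$. This suggests $M\ge N^2$. Our main result shows that these are the only restrictions.

*Theorem 3:* For almost every $\mathbf H$, the covert DoF region of the model in Section II.B is the set of nonnegative tuples satisfying (4) and

$$\eta_k\le\gamma\quad(k\in\mathcal C),\qquad \gamma=\begin{cases}1-N/M,&M\ge N^2,\\ 0,&M<N^2.\end{cases}\tag{6}$$

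If $M\ge\max\{N^2,2\}$, the tuple $(\frac12,\dots,\frac12)$ is achievable with (2) and (3) imposed together.

*Proof:* See Sections VI.D and VI.E. ∎

For $N=1$, the absence of CSI lowers the largest covert DoF from $\frac M{M+1}$ to $\frac{M-1}M$, which amounts to losing exactly one overt user. No such loss occurs for secrecy with helpers [5]. The case $M<N^2$ of the converse follows from a sharper statement at fixed power.

*Proposition 4:* In the model of Section II.B, let all $h_{ij}\ne0$, and fix $P>0$ and $0<\epsilon<\frac12$. If $M<N^2$, every $\epsilon$-reliable and $\epsilon$-covert code has $\log|\mathcal W_k|=O(n^{2/3})$ for each $k\in\mathcal C$. If $N<M<N^2$, this order is achievable by all covert users simultaneously.

*Proof:* See Section VI.F. ∎

## V. CONCLUSIONS

We have determined the covert DoF region of almost every $K$-user Gaussian interference channel, against untrusted receivers and against a multi-antenna warden with an unknown static channel. Once $\max\{N^2,2\}$ users are overt, their interference hides all the others at no cost in sum DoF. The covertness bounds in our constructions hold for each fixed value of the covert messages, so these messages are also secret. The region for a multi-antenna warden with known CSI remains open.

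## VI. APPENDIX

Throughout, $\mathbb G$ denotes the Gaussian integers, and $c,C$ are positive constants that may change from line to line.

*A. Lattice Gaussian Codebooks*

By the Conway–Thompson theorem [18, Ch. II], there is $c_0>0$ such that, for every $\ell$, some self-dual lattice $\Lambda_0\subset\mathbb R^\ell$ has minimum squared norm at least $c_0\ell$. Put $\Lambda=\Lambda_0+\sqrt{-1}\,\Lambda_0$.

For a lattice coset $\Gamma$, let $\mathcal D(\Gamma,v)$ be the distribution on $\Gamma$ with mass proportional to $e^{-\|x\|^2/v}$. For a positive definite $d\times d$ matrix $Q$ and a $d\times\ell$ matrix $U$, write

$$\mu(Q)=\min_{u\in\mathbb G^d\setminus\{0\}}u^*Qu,\qquad Q[U]=\operatorname{tr}(U^*QU).$$

*Lemma 5:* For each $d$ there is $\kappa$ with the following properties. Distances are in total variation, and the $o(1)$ terms vanish as $\ell\to\infty$, uniformly in all parameters other than $d$.

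(a) Every nonzero $U\in\Lambda^d$ has $Q[U]\ge\mu(Q)\ell/\kappa$.

(b) Let $U$ have independent rows distributed as $\mathcal D(\Lambda+w_r,v_r)$. Let $S=\operatorname{diag}(v_r)$, $B\in\mathbb C^{N\times d}$ and $Q=B^*B+S^{-1}$, and let $Z$ be independent unit white noise. If $\mu(Q^{-1})\ge\kappa$, then $BU+Z$ is within $o(1)$ of a matrix with i.i.d. $\mathcal{CN}(0,I+BSB^*)$ columns.

(c) Let $q$ be a positive integer, $w\in\Lambda$, $v\ge\kappa q^2$ and $U\sim\mathcal D(q\Lambda+w,v)$. Then $\|U\|^2\le2v\ell$ with probability $1-o(1)$. If $U'\sim\mathcal D(\Lambda,v')$ is independent of $U$ and $v'\ge v$, then $U+U'$ is within $o(1)$ of $\mathcal D(\Lambda,v+v')$. If $w$ is uniform on $\Lambda/q\Lambda$, then $U$ is within $o(1)$ of $\mathcal D(\Lambda,v)$.

*Proof:* View $Q$ as a real form in $2d$ variables. In a Minkowski-reduced basis of $\mathbb G^d$, it dominates $c\mu(Q)$ times the sum of squared coordinates, where $c$ depends only on $d$ [19, Ch. 12]. Applying this change of basis to each column gives a bijection $U\mapsto\tilde U$ from $\Lambda^d$ to $\Lambda_0^{2d}$ with $Q[U]\ge c\mu(Q)\|\tilde U\|^2$. This proves (a).

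By sphere packing, at most $(2j+3)^\ell$ points of $\Lambda_0$ have norm below $(j+1)\sqrt{c_0\ell}$. Hence

$$\sum_{x\in\Lambda_0\setminus\{0\}}e^{-4\|x\|^2/c_0}\le\sum_{j\ge1}\big((2j+3)e^{-4j^2}\big)^\ell\le e^{-\ell}.$$

Now apply the reduction to $Q^{-1}$. If $\kappa$ is large and $\mu(Q^{-1})\ge\kappa/2$, the sum of $e^{-\pi^2Q^{-1}[U]}$ over nonzero $U\in\Lambda^d$ is at most $(1+e^{-\ell})^{2d}-1$. Poisson summation then gives, uniformly in $U_0$,

$$\sum_{U\in\Lambda^d}e^{-Q[U-U_0]}=(1+o(1))\,(\pi^d/\det Q)^\ell.\tag{7}$$

In (b), the density at $y$ is proportional to $\sum_U\exp(-S^{-1}[U]-\|y-BU\|^2)$, and

$$S^{-1}[U]+\|y-BU\|^2=(I+BSB^*)^{-1}[y]+Q[U-Q^{-1}B^*y].$$

By (7), this density is $1+o(1)$ times the asserted Gaussian density.

For (c), rescaling (7) with $d=1$ shows that every coset $q\Lambda+w$ has Gaussian weight $(1+o(1))(\pi v/q^2)^\ell$. This proves the last claim. It also gives $\mathbb E e^{\|U\|^2/(2v)}=(1+o(1))2^\ell$, so the first claim follows from Markov's inequality. The second follows by completing the square as in (b), with $Q=q^2(1/v+1/v')\le2/\kappa$. ∎

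*B. The Alignment Scheme*

We use the following theorem of Kleinbock [20]. Let $1,f_1,\dots,f_p$ be holomorphic functions on a domain that are linearly independent over $\mathbb R$. At almost every point and for every $\alpha>0$, the inequality $|u_0+\sum_r u_rf_r|\le\|u\|^{-(p-1)/2-\alpha}$ has only finitely many integer solutions $u$.

Let $z$ be an auxiliary complex number. A *monomial* is a Laurent monomial in $z$ and the known channel gains.

*Lemma 6:* For almost all gains and $z$, every set of $R$ distinct monomials and every $\alpha>0$, there is $c>0$ such that the following hold.

(a) $|\sum_m u_m m|\ge c\|u\|^{-(R-1)-\alpha}$ for all nonzero $u\in\mathbb G^R$.

(b) If the set contains $1$ and $R\ge3$, then $\max_m\operatorname{dist}(vm,\mathbb G)\ge c|v|^{-1/(R-2)}$ for all nonzero $v\in\mathbb G$.

*Proof:* For (a), divide by one of the monomials and apply the theorem to the $2R$ functions $m$ and $\sqrt{-1}\,m$. Almost everywhere, none of the sums vanishes.

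For (b), let $p_m\in\mathbb G$ be nearest to $vm$, and let $\rho$ be the largest of the distances. The pigeonhole principle gives a nonzero $u\in\mathbb G^R$ with $\sum u_mp_m=0$ and $\|u\|\le C|v|^{1/(R-1)}$. Then $|v||\sum u_mm|\le C\|u\|\rho$. By (a), $\rho\ge c|v|^{-(1+\alpha)/(R-1)}$, and we take $\alpha=1/(R-2)$. ∎

For almost all gains we can fix such a $z$. Give user $j$ a finite set $\mathcal S_j$ of monomials, with one stream for each. Stream $(j,m)$ reaches receiver $i$ on the monomial $h_{ij}m$. Let $R$ bound the number of distinct monomials at each of the $K$ receivers. A stream of user $i$ is *clean* if no other stream shares its monomial at receiver $i$.

Take $\ell=n$ and $C_1=4\max_j(\sum_{m\in\mathcal S_j}|m|)^2$. Define $s$ by $P=C_1s^{2R+2}$, and put

$$a=s^R,\qquad \sigma=s/\log s,\qquad q=\lfloor\sigma/\log s\rfloor .$$

Each stream has an independent uniform label $w\in\Lambda/q\Lambda$. The labels of the clean streams form the messages, and the other labels are private randomness. A covert stream is drawn from $\mathcal D(q\Lambda+w,\sigma^2)$. An overt stream is drawn from $\mathcal D(q\Lambda+w,\theta_{jm}s^2)$, where the $\theta_{jm}$ are private, independent and uniform on $[1,2]$. Writing $U_{jm}$ for the streams, user $j$ sends

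$$X_j=a\sum_{m\in\mathcal S_j}m\,U_{jm}.$$

For large $s$, Lemma 5(c) shows that the power constraint fails with probability $o(1)$. The user then sends $0$. This changes all distributions by $o(1)$ and is ignored below.

For any $\mathcal A$, receiver $i$ sees $a\sum_m mV_m+Z_i$ with $V_m\in\Lambda$. With probability $1-o(1)$, we have $\|V\|^2\le Cs^2n$ and $\|Z_i\|^2\le2n$. Two candidates $V,V'$ consistent with these bounds satisfy $Q[V-V']\le Cn$, where

$$u^*Qu=a^2\Big|\sum_m u_mm\Big|^2+\|u\|^2/s^2 .$$

If $\|u\|\ge s\log s$, the second term is at least $\log^2s$. Otherwise, Lemma 6(a) with $\alpha=\frac12$ bounds the first term below by $cs/(\log s)^{2R}$. Hence $\mu(Q)\to\infty$ as $s\to\infty$, and for large $s$ Lemma 5(a) forces $V=V'$.

The receiver thus recovers every $V_m$ and reduces its clean streams modulo $q\Lambda$. Each clean stream carries $2\log q$ nats per channel use, that is, $1/(R+1)$ DoF.

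The sets $\mathcal S_j$ are built as follows. Choose a set $\mathcal E$ of $\nu$ links that contains all cross links, choose integers $e(i,j)$, and put $c_{ij}=h_{ij}z^{-e(i,j)}$ for $(i,j)\in\mathcal E$. Let $\mathcal M$ consist of the monomials in the $c_{ij}$ with all exponents in $\{0,\dots,D-1\}$, and $\mathcal M^\circ$ of those with all exponents in $\{1,\dots,D-2\}$. Put $\mathcal M_b=\bigcup_{e=0}^{b-1}z^e\mathcal M$, and define $\mathcal M^\circ_b$ likewise.

*C. Achievability in Theorem 1 and Corollary 2*

Fix $k\in\mathcal C$ and $1\le b\le M$. For each receiver $i\ne k$, choose $b$ overt *cover users* $j$ and assign them the values $e(i,j)=0,\dots,b-1$. All other $e(i,j)$ are zero.

- If $b<M$, the cover users differ from $i$, and $\mathcal E$ consists of the cross links.
- If $b=M$, all overt users are cover users, and $\mathcal E$ also contains their direct links.

User $k$ uses $\mathcal M_b^\circ$, the other covert users use $\mathcal M^\circ$, and the overt users use $\mathcal M$.

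At receiver $k$, the interference involves one power of $z$ and the desired signal involves $b$ powers. At any other receiver, the links in $\mathcal E$ involve $b$ powers and a direct link outside $\mathcal E$ involves one. So we may take $R=(b+1)(D+1)^\nu$. If $(i,i)\notin\mathcal E$, the factor $h_{ii}$ makes every stream of user $i$ clean.

As $D\to\infty$, we obtain the tuple $p_{k,b}$ with $\eta_k=\frac b{b+1}$ and all other entries equal to $\frac1{b+1}$, except that the overt entries are $0$ when $b=M$.

To verify (2), fix a receiver $i$ and a covert user $l\ne i$. A stream $(l,z^em)$ arrives on $c_{il}z^em$. Let $j$ be the cover user with $e(i,j)=e$. If $i=k$, then $e=0$ and any overt $j$ will do. The monomial $mc_{il}/c_{ij}$ belongs to $\mathcal M$, and the corresponding stream of user $j$ also arrives on $c_{il}z^em$.

This pairs the streams of user $l$ with distinct overt streams, and $Y_i$ depends on each pair only through its sum. Given $\theta$, Lemma 5(c) shows that the sum is within $o(1)$ of $\mathcal D(\Lambda,\theta s^2+\sigma^2)$, while the overt stream alone is within $o(1)$ of $\mathcal D(\Lambda,\theta s^2)$. The variables $\theta$ and $\theta+\sigma^2/s^2$ are at distance $\sigma^2/s^2$. By independence of the streams, the left side of (2) is at most $|\mathcal S_l|/\log^2s+o(1)$. Hence $p_{k,b}$ is achievable.

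The unit vector $\mathbf e_i$ is also achievable for $i\in\mathcal O$, by silencing all other users. Now let $\eta$ satisfy (4) and (5). If $M=1$, it is dominated by $\eta_1\mathbf e_1+(1-\eta_1)p_{k,1}$. If $M\ge2$, let $t$ be its largest entry. Then $\eta$ is dominated by:

- $p_{k,1}$, if $t\le\frac12$;
- a point between $p_{k,1}$ and $\mathbf e_i$, if $t=\eta_i>\frac12$ with $i\in\mathcal O$;
- a point between $p_{k,1}$ and $p_{k,M-1}$, if $t=\eta_k\in(\frac12,\frac{M-1}M]$ with $k\in\mathcal C$;
- a point between $p_{k,M-1}$ and $p_{k,M}$, if $t=\eta_k>\frac{M-1}M$ with $k\in\mathcal C$.

For Corollary 2, let $\mathcal E$ consist of the cross links and the links to the warden, and choose cover users at the warden only. Every user then has clean streams, even for $b=M$. The same pairing, applied to one active covert user at a time, proves (3). The tuples for $b=1$ and $b=M$, together with the $\mathbf e_i$, generate the stated region. ∎

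*D. Achievability in Theorem 3*

Suppose $\gamma>0$, so that $M\ge N^2$ and $M\ge2N$. Fix $k\in\mathcal C$, and let $(b,b_0)$ be either $(1,1)$ or $(M-N,N)$. Let $\mathcal E$ consist of the cross links, with all $e(i,j)=0$. Let $\mathcal J$ consist of $z^{-1}$ times the monomials in all $K^2$ gains with exponents in $\{0,\dots,D'-1\}$, where $D'=\lceil D^{(\nu-1/2)/K^2}\rceil$.

User $k$ uses $\mathcal M^\circ_b$, the other covert users use $\mathcal M^\circ_{b_0}$, and the overt users use $\mathcal M_{b_0}\cup\mathcal J$. All streams outside $\mathcal J$ are clean. Each overt user has $L$ streams, where

$$L=b_0D^\nu+(D')^{K^2},\qquad R=(b+b_0)(D+1)^\nu+(D'+1)^{K^2}.$$

As $D\to\infty$, user $k$ obtains $\frac b{b+b_0}$ DoF and every other user obtains $\frac{b_0}{b+b_0}$. Since $Mb_0\ge N(b+b_0)$,

$$M(L-1)-N(R+1)\ge(M-N-o(1))D^{\nu-1/2}>0\tag{8}$$

for large $D$. We fix such a $D$ and prove (3) in three steps.

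*1) The overt signals look Gaussian.* Let $B$ have the columns $amg_j$, for $j\in\mathcal O$ and $m\in\mathcal S_j$. Let $S=\operatorname{diag}(\theta_{jm}s^2)$ and $Q=B^*B+S^{-1}$. Then

$$u^*Q^{-1}u=\min_{\omega\in\mathbb C^N}\Big\{\|\omega\|^2+(u-B^*\omega)^*S(u-B^*\omega)\Big\}.\tag{9}$$

Call $\mathbf G_{\mathcal O}=[g_1\cdots g_M]$ *exceptional* if $\mu(Q^{-1})<\kappa$ for some $\theta$. We show that the probability of this event vanishes as $s\to\infty$. Since $\mathbf G$ has a density, it suffices to do so when $\mathbf G_{\mathcal O}$ is uniform on an arbitrary fixed ball centered at $0$.

For an exceptional matrix, (9) gives a nonzero $u\in\mathbb G^{ML}$ and a vector $\omega$ with $\|\omega\|\le\sqrt\kappa$ and $|u_{jm}-a\bar m\,g_j^*\omega|\le\sqrt\kappa/s$. Let $v_j=u_{j1}$ be the coordinate of the monomial $1$. Then $|u_{jm}-\bar m v_j|\le C/s$, so $v\ne0$ for large $s$. Moreover,

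$$\|v\|\le Ca,\qquad\operatorname{dist}(v,\operatorname{range}\mathbf G_{\mathcal O}^*)\le C/s,\tag{10}$$

and each $v_j$ lies in the set

$$\mathcal B=\{x\in\mathbb G:\operatorname{dist}(\bar mx,\mathbb G)\le C/s\text{ for all }m\in\mathcal S_j\}.$$

This set contains $0$ and does not depend on $\mathbf G$. Applying Lemma 6(b) to conjugates of differences shows that its points are at least $cs^{L-2}$ apart. Hence at most $C(r/s^{L-2})^{2M}$ vectors $v\in\mathcal B^M$ have $r/2<\|v\|\le r$.

The range of $\mathbf G_{\mathcal O}^*$ is a uniformly distributed $N$-dimensional subspace of $\mathbb C^M$. The squared distance from a unit vector to it has the $\mathrm{Beta}(M-N,N)$ distribution. Each such $v$ therefore satisfies (10) with probability at most $C(rs)^{-2(M-N)}$. Summing over dyadic $r\le Ca$ bounds the probability of an exceptional matrix by

$$Ca^{2N}s^{-2M(L-2)-2(M-N)}=Cs^{2[N(R+1)-M(L-1)]},$$

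which vanishes by (8).

For every other matrix, apply Lemma 5(c) to average over the overt labels, and then Lemma 5(b). Given $\theta$, the output $Y_e^\emptyset$ is within $o(1)$ of i.i.d. centered Gaussian vectors with covariance

$$\Sigma_\theta=I+a^2s^2\sum_{j\in\mathcal O}\sum_{m\in\mathcal S_j}\theta_{jm}|m|^2g_jg_j^*.$$

*2) The covert signals change only the covariance.* Replace $Y_e^\emptyset$ by this Gaussian noise, whiten it, and divide the covert streams by $q$. Almost surely $\Sigma_\theta\succeq c(\mathbf G)a^2s^2I$. The matrices in Lemma 5(b) now satisfy $\|B\|\le C(\mathbf G)q/s$ and $S^{-1}=(q/\sigma)^2I$. Both tend to zero, so the lemma applies for large $s$, whatever the covert labels are. Thus $Y_e^{\mathcal A}$ is within $o(1)$ of i.i.d. centered Gaussian vectors with covariance

$$\Sigma_\theta+a^2\sigma^2\sum_{l\in\mathcal A}\sum_{m\in\mathcal S_l}|m|^2g_lg_l^*.\tag{11}$$

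*3) The change is absorbed by $\theta$.* The matrices $gg^*$ span the $N^2$-dimensional real space of Hermitian matrices, so $N^2$ generic ones form a basis. Since $M\ge N^2$, the matrix (11) almost surely equals $\Sigma_{\theta+t}$ for some real vector $t$ that does not depend on $\theta$ and has $\|t\|_1\le C(\mathbf G)/\log^2s$. Also, $\mathrm{TV}(\theta,\theta+t)\le\|t\|_1$. Letting $n\to\infty$ and then $s\to\infty$, bounded convergence gives (3).

For $(b,b_0)=(1,1)$, the pairing of Section VI.C also applies, with any overt user $j\ne i$ as the cover at receiver $i$. So (2) holds as well.

We have achieved $(\frac12,\dots,\frac12)$, and the tuple with $\eta_k=\gamma$ and all other entries $1-\gamma$. Together with the $\mathbf e_i$, $i\in\mathcal O$, these generate the region, by the same case analysis as in Section VI.C. If $\gamma=0$, use the $\mathbf e_i$ and the scheme with $(b,b_0)=(1,1)$, keeping the covert users permanently silent. ∎

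*E. Converses*

Let $\eta$ be achievable, and consider a code with parameter $\epsilon$. For a random vector $U$ of dimension $O(n)$, let $\lfloor U\rceil$ be its entrywise rounding to $\mathbb G$, and put

$$\mathsf H(U)=\frac{H(\lfloor U\rceil)}{n\log P}.$$

We write $\lesssim$ for an inequality up to a term that vanishes as $P\to\infty$, uniformly in $n$ and the code.

*1) Entropy inequalities.* A vector in $\mathbb G^p$ with second moment at most $pv$ has entropy at most $p\log(C(1+v))$. Hence $\mathsf H(U)\lesssim1$ if $U\in\mathbb C^n$ has energy $O(nP)$. The same bound shows that adding unit noise changes the rounded entropy by $O(n)$, and that $I(U;U+Z)=H(\lfloor U\rceil)+O(n)$.

Say that $U$ *determines* $U'$ if $U'$ is the image of $U$ under a linear map of bounded norm. In that case $H(\lfloor U'\rceil\mid\lfloor U\rceil)=O(n)$. In particular, $\mathsf H(U)\lesssim\mathsf H(U+V)\lesssim\mathsf H(U)+\mathsf H(V)$ for independent $U,V$.

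If $U_1$ and $U_2$ each determine $U_0$ and together determine $U_3$, submodularity gives $\mathsf H(U_0)+\mathsf H(U_3)\lesssim\mathsf H(U_1)+\mathsf H(U_2)$. For independent vectors, with $V',V''$ copies of $V$ and $g,g'$ bounded, this yields three standard inequalities (cf. [15], [16]):

$$\mathsf H(J+U+V)-\mathsf H(J+U)\lesssim\mathsf H(J+V)-\mathsf H(J),\tag{12}$$

$$\mathsf H(V-V')-\mathsf H(V)\lesssim2\,[\mathsf H(V+V')-\mathsf H(V)],\tag{13}$$

$$\mathsf H(J+(g+g')\otimes V)\lesssim\mathsf H(J+g\otimes V+g'\otimes V')+\mathsf H(V-V')-\mathsf H(V).\tag{14}$$

For (12), take $U_1=(J+U,V)$ and $U_2=(J+V,U)$. For (13), take $U_1=(V,V')$ and $U_2=(V+V'',V'+V'')$. For (14), take $U_1=(J,V)$ and $U_2=(V-V',\,J+g\otimes V+g'\otimes V')$.

Next, let $U,U'\in\mathbb C^{Nn}$ have energy $O(nP)$. Then

$$\mathrm{TV}(U+Z,U'+Z)\le\delta\quad\Longrightarrow\quad\mathsf H(U)\lesssim\mathsf H(U')+N\delta.\tag{15}$$

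To see this, couple the two noisy vectors so that they differ with probability $\delta'\le\delta$. The conditional entropy of the first rounded vector given the second is at most $\log2+\delta'Nn\log(CP/\delta')$.

Finally, put $\eta_i'=(1-\epsilon)(\eta_i-\epsilon)$. Give receiver $i$ all inputs except $X_i$ and $X_j$, where $j\ne i$. Fano's inequality then yields

$$\eta_i'+\mathsf H(X_j)\lesssim\mathsf H(h_{ii}X_i+h_{ij}X_j)\lesssim1.\tag{16}$$

The first inequality also implies $\eta_i'\lesssim\mathsf H(X_i)$. So $\eta_i'+\eta_j'\lesssim1$, which proves (4).

*2) Theorem 1 and Corollary 2.* Let $i\in\mathcal O$ and $k\in\mathcal C$. By (16), (2), and (15) with $N=1$,

$$\eta_i'+\eta_k'\lesssim\mathsf H\Big(\sum_{j\in\mathcal O\cup\{k\}}h_{ij}X_j\Big)\lesssim\sum_{j\in\mathcal O}\mathsf H(X_j)+\epsilon\lesssim M(1-\eta_k')+\epsilon.$$

This proves (5). The same chain at a known single-antenna warden, without the term $\eta_i'$, gives $\eta_k\le\frac M{M+1}$.

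*3) Theorem 3.* For $M<N^2$, Proposition 4 gives $\eta_k=0$. It remains to show that $\eta_k\le1-N/M$ when $M\ge N$. Put

$$J=\sum_{j\in\mathcal O}g_j\otimes X_j,\qquad u_j=\frac{h_{kk}}{h_{kj}}\,g_j\quad(1\le j\le N).$$

In the direction $u_j$, user $k$ would combine with user $j$ exactly as it does at receiver $k$. These directions have probability zero, so (3) says nothing about them directly. We reach them as sums of two typical directions.

Call $(\mathbf G_{\mathcal O},g)$ *good* if $\mathrm{TV}(Y_e^{\{k\}},Y_e^\emptyset)\le\sqrt\epsilon$ when $g_k=g$. By (3), the other pairs have probability at most $\sqrt\epsilon$. Since the density is positive, their Lebesgue measure in any fixed bounded set tends to zero with $\epsilon$, uniformly over codes.

Fix a nonempty bounded open set of pairs on which $[g_1\cdots g_N]^{-1}$ is bounded. The maps $(\mathbf G_{\mathcal O},g)\mapsto(\mathbf G_{\mathcal O},u_j-g)$ preserve Lebesgue measure. So, for small $\epsilon$, the set contains a good pair $(\mathbf G_{\mathcal O},g)$ for which all $N$ pairs $(\mathbf G_{\mathcal O},u_j-g)$ are also good. We fix this pair.

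Fix an integer $r$, and let $V_p$ be the sum of $2^p$ independent copies of $X_k$. Since $\mathsf H(V_r)\lesssim1$, some $p<r$ has $\mathsf H(V_{p+1})-\mathsf H(V_p)\lesssim1/r$. Put $V=V_p$. By (15) and (12), every $g'\in\{g,u_1-g,\dots,u_N-g\}$ satisfies

$$\mathsf H(J+g'\otimes V)-\mathsf H(J)\lesssim2^rN\sqrt\epsilon.$$

Combining (14), (12) and (13) now gives

$$\mathsf H(J+u_j\otimes V)-\mathsf H(J)\lesssim\zeta,\qquad\zeta=2^{r+1}N\sqrt\epsilon+2/r.$$

Dropping independent summands, we obtain the same bound with $X_k$ in place of $V$. For independent copies $X_k^{(1)},\dots,X_k^{(N)}$ of $X_k$, (12) therefore yields

$$\mathsf H\Big(J+\sum_{j=1}^Nu_j\otimes X_k^{(j)}\Big)\lesssim\sum_{j=1}^M\mathsf H(X_j)+N\zeta.$$

On the left side, drop the terms $g_j\otimes X_j$ with $j>N$ and invert $[g_1\cdots g_N]$. This leaves the $N$ independent vectors $X_j+(h_{kk}/h_{kj})X_k^{(j)}$. By (16), their total entropy is at least $N\eta_k'+\sum_{j\le N}\mathsf H(X_j)$, up to a vanishing term. Using (16) once more,

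$$N\eta_k'\lesssim\sum_{j=N+1}^M\mathsf H(X_j)+N\zeta\lesssim(M-N)(1-\eta_k')+N\zeta.$$

Letting $P\to\infty$, then $\epsilon\to0$, and then $r\to\infty$ gives $M\eta_k\le M-N$. ∎

*F. Proof of Proposition 4*

*1) Upper bound.* Fix $k\in\mathcal C$. Since $M<N^2$, the matrices $g_jg_j^*$, $j\in\mathcal O\cup\{k\}$, are almost surely linearly independent. So there is a Hermitian $A$ with $g_k^*Ag_k=1$ and $g_j^*Ag_j=0$ for all $j\in\mathcal O$. Define

$$\tau=n^{1/3},\qquad\Phi=\sum_{j\in\mathcal O}\mathbb E X_jX_j^*,\qquad\Omega=(I+\Phi/\tau)^{-1}.$$

Then $\Omega\preceq I$ and $\Omega\Phi\Omega\preceq\tau\Omega$. As $\operatorname{tr}\Phi\le MPn$, we also have $\log\det\Omega^{-1}\le MPn^{2/3}$. The warden computes

$$T=Y_e^*(A\otimes\Omega)Y_e-\operatorname{tr}A\,\operatorname{tr}\Omega.$$

Let $T_0$ be its value when $\mathcal A=\emptyset$. By the choice of $A$, no term $X_j^*\Omega X_j$ appears in $T_0$. For distinct $j,l\in\mathcal O$, independence gives

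$$\mathbb E|X_j^*\Omega X_l|^2\le\operatorname{tr}(\Omega\Phi\Omega\Phi)\le\tau MPn.$$

The signal-noise terms and the centered noise term have second moment $O(n)$. Hence $\mathbb ET_0^2\le C(\mathbf G)n^{4/3}$.

When $\mathcal A=\{k\}$, we have $T=T_0+\xi+T_1$, where $\xi=X_k^*\Omega X_k$ and the cross term $T_1$ satisfies

$$\mathbb E[T_1^2\mid X_k]\le C(\mathbf G)\,X_k^*(\Omega\Phi\Omega+\Omega^2)X_k\le C(\mathbf G)\tau\xi.$$

For $\beta\ge1$, consider the test $T>\beta n^{2/3}/2$. Chebyshev's inequality, applied to $T_0$ and $T_1$, gives

$$\Pr\{\xi>\beta n^{2/3}\}\le\mathrm{TV}(Y_e^{\{k\}},Y_e^\emptyset)+\min\{1,C(\mathbf G)/\beta\}.$$

The left side does not depend on $\mathbf G$. Put $\alpha=(1-2\epsilon)/3$. Averaging over $\mathbf G$ shows that the left side is at most $\epsilon+\alpha$ for a large $\beta$ that does not depend on $n$ or the code.

The output of receiver $k$ is a randomized function of $Y=h_{kk}X_k+Z_k$. The log-likelihood ratio of $Y$ given $X_k$, relative to $\mathcal{CN}(0,\Omega^{-1})$, is

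$$\log\det\Omega^{-1}+Y^*\Omega Y-\|Z_k\|^2\le MPn^{2/3}+|h_{kk}|^2\xi+2\operatorname{Re}\,(h_{kk}X_k)^*\Omega Z_k .$$

Given $X_k$, the last term is centered with variance at most $2|h_{kk}|^2\xi$. So, with probability at least $1-\epsilon-(\epsilon+\alpha)-\alpha=\alpha$, decoding is correct and the ratio is at most $Cn^{2/3}$. By a change of measure, this event has probability at most $e^{Cn^{2/3}}/|\mathcal W_k|$. Hence $\log|\mathcal W_k|=O(n^{2/3})$.

*2) Lower bound.* Give each covert user its own slot of length $\ell=\lfloor\beta n^{2/3}\rfloor$, where $\beta$ is now small. In the slot of user $k$, overt user $j$ sends $2aU_j/h_{kj}$ with $U_j\sim\mathcal D(\Lambda,s^2)$. User $k$ sends $aU/h_{kk}$ with $U\sim\mathcal D(2\Lambda+w,\sigma^2)$, where $w\in\Lambda/2\Lambda$ is its message.

Here $a$ and $\sigma$ are large constants, and $s^2=cn/\ell$. For small $c$, independent of $\beta$, the power constraint is met as in Section VI.B. Receiver $k$ decodes the lattice point $U+2\sum_jU_j$ and reduces it modulo $2\Lambda$, which gives $2\ell$ bits.

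Let $B$ have the columns $2ag_j/h_{kj}$, $j\in\mathcal O$. By (9), any $u$ with $u^*Q^{-1}u<\kappa$ has norm at most $C(\mathbf G)$ and lies within $\sqrt\kappa/s$ of the range of $B^*$. Since $M>N$, this range almost surely contains no nonzero point of $\mathbb G^M$. As $s\to\infty$ with $n$, Lemma 5(b) eventually applies to the overt signals. It then applies to the covert signal after whitening, as in Section VI.D.

The two outputs in the slot are thus within $o(1)$ of i.i.d. Gaussian sequences. After whitening, their covariances differ by a rank-one matrix of norm $x\le C(\mathbf G)/s^2$. Their relative entropy is

$$\ell\,(x-\log(1+x))\le\ell x^2\le C(\mathbf G)\beta^3.$$

Pinsker's inequality and bounded convergence give (3) for small $\beta$ and large $n$. ∎
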